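\documentclass[12pt]{article}

\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{D_\phi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\kb}{\bar\kappa}
\newcommand{\db}{\bar\delta}
\newcommand{\Rp}{\mathcal{R}^{\mathrm{plan}}}
\newcommand{\Rs}{\mathcal{R}^{\mathrm{state}}}

\title{\textbf{Compensate to Converge: Exact Minimax Rates for Bregman Contractions under State-Dependent Perturbations}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the best possible accuracy of fixed-point iterations whose state is perturbed by an adversary. The operator contracts a Bregman divergence by a factor $\gamma$, and each perturbation has size at most $\delta_0$ plus $\kappa$ times the current error. If the geometry has condition number $\chi$, then for $\delta_0=0$ convergence can be guaranteed if and only if $\gamma+\chi\kappa<1$, and the optimal factor per step is
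\[
\sin^2\bigl(\arcsin\sqrt{\gamma}+\arcsin\sqrt{\chi\kappa}\bigr).
\]
For all $\delta_0$ and every number of steps, a scalar recursion gives the exact minimax error of the computed point, and that of the perturbed state within a factor of four. The optimal method adds one error-feedback term to the usual averaged update. The lower bound applies to all deterministic methods. These results correct and strengthen the $O(1/t^2)$ guarantee stated for this model by Fein-Ashley (2025). We also show that no choice of averaging weights can replace the feedback term.
\end{abstract}

\section{Introduction}
Many algorithms in optimization, dynamic programming and neural computation apply a contractive operator to a state that they cannot set exactly. \citet{feinashley2025} proposed a model for such processes, based on the update
\begin{equation}
s_{t+1}=(1-\alpha_t)s_t+\alpha_t\T(s_t,y_t)+\eta_t .
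\label{eq:averaged}
\end{equation}
Here $\T$ contracts a Bregman divergence $\D$ by a factor $\gamma$ and has fixed point $s^*$, and the perturbations obey $\D(\eta_t,0)\le\delta_0+\kappa\D(s_t,s^*)$. Theorem~4.1 of that paper states that, if $\gamma+\kappa<1$, the weights $\alpha_t=2/(t+2)$ give
\begin{equation}
\D(s_t,s^*)\le \frac{C}{(t+1)^2}+O\Bigl(\frac{\delta_0}{1-\gamma-\kappa}\Bigr).
\label{eq:claimed}
\end{equation}
This promises much more tolerance to perturbations than the classical analysis. In Euclidean space, the triangle inequality gives plain iteration the factor $(\sqrt\gamma+\sqrt\kappa)^2$ and, for $\kappa=0$, the error floor $\delta_0/(1-\sqrt\gamma)^2$. We show that no weights in \eqref{eq:averaged} improve on these classical bounds, and that \eqref{eq:claimed} is false as stated. It remains to ask what other methods can achieve under the same hypotheses.

We answer this question exactly. In Euclidean geometry, the threshold $\gamma+\kappa<1$ and the order of the floor in \eqref{eq:claimed} are both attainable and both optimal, and the term $C/(t+1)^2$ can be replaced by one that decays geometrically. It suffices to subtract a multiple of the previous perturbation from \eqref{eq:averaged}. The same holds in general geometry once $\kappa$ and $\delta_0$ are multiplied by the condition number of $\phi$, and this factor is unavoidable. The optimal rate was known in the unperturbed case \citep{jang2026}. To our knowledge, neither the optimal rate nor the threshold was known with perturbations.

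We make three contributions:
\begin{itemize}[leftmargin=2em]
\item We give an error-feedback update that converges geometrically, down to a floor of optimal order, whenever any method can be guaranteed to converge. It works in every normed space and never evaluates $\phi$.
\item We prove a lower bound for all deterministic methods that matches the error of this update exactly, for all parameters and every number of steps (Theorem~\ref{thm:main}).
\item We show that the threshold $\gamma+\kappa<1$ is valid in every geometry if perturbations are measured at the point where they act (Theorem~\ref{thm:local}), and that averaging alone cannot reach it (Theorem~\ref{thm:necessity}).
\end{itemize}

\section{Preliminaries}
This section fixes the geometry and the hypotheses.

\subsection{Bregman Divergences and Their Condition Number}
Let $\mathcal S$ be a real normed space and $\phi:\mathcal S\to\R$ a continuously differentiable function, with divergence
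$\D(s,s')=\phi(s)-\phi(s')-\langle\nabla\phi(s'),s-s'\rangle$.
We take $\phi$ to be $\mu$-strongly convex and $L$-smooth, where $0<\mu\le L$:
\begin{equation}
\frac\mu2\|s-s'\|^2\le\D(s,s')\le\frac L2\|s-s'\|^2 .
\label{eq:quadratic}
\end{equation}
The condition number is $\chi=L/\mu$. The divergence is convex in its first argument and satisfies the three-point identity
\begin{equation}
\D(x,z)=\D(m,z)+\langle\nabla\phi(m)-\nabla\phi(z),x-m\rangle+\D(x,m).
\label{eq:three}
\end{equation}

\subsection{Contractive Operators and Adaptive Perturbations}
Fix $\gamma\in(0,1)$ and $\kappa,\delta_0\ge0$. Let $\T:\mathcal S\times\mathcal Y\to\mathcal S$ satisfy $\T(s^*,y)=s^*$ for all $y$. We use the two quantitative hypotheses of \citet{feinashley2025}:
\begin{enumerate}[leftmargin=2em,label=(\roman*)]
\item \textbf{(Contractivity)} $\D(\T(s,y),\T(s',y))\le\gamma\,\D(s,s')$ for all $s,s',y$.
\item \textbf{(Perturbation Bound)} $\D(\eta_t,0)\le\delta_0+\kappa\,\D(s_t,s^*)$ for all $t\ge0$.
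\end{enumerate}
The inputs $y_t$ and perturbations $\eta_t$ are otherwise arbitrary. We exclude $\gamma=0$ because one evaluation then reveals $s^*$. Throughout, we write
\[
\kb=\chi\kappa,\qquad \db=\chi\delta_0,\qquad e_t=\D(s_t,s^*).
\]

\section{A Minimax Framework for Perturbed Iterations}
A \emph{method} is any deterministic rule that computes a \emph{planned point} $m_{t+1}$ from the states $s_0,\dots,s_t$ and the values $\T(s_0,y_0),\dots,\T(s_t,y_t)$. The next state is then
\[
s_{t+1}=m_{t+1}+\eta_t .
\]
We put $m_0=s_0$. The rule may depend on $\phi$, on the numerical parameters and on the total number of steps. Examples include:
\begin{itemize}[leftmargin=2em]
\item \textbf{Averaged Iterations:} the update \eqref{eq:averaged}, with any weights.
\item \textbf{Multistep Iterations:} momentum, Halpern anchoring and Anderson acceleration.
\item \textbf{Localization Methods:} ball, ellipsoid and cutting-plane algorithms.
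\end{itemize}
Given a bound $E_0>0$ on the initial error, the minimax errors after $N$ evaluations are
\[
\Rp_N=\inf_{\text{methods}}\ \sup\ \D(m_N,s^*),\qquad
\Rs_N=\inf_{\text{methods}}\ \sup\ \D(s_N,s^*).
\]
The suprema range over all spaces, functions $\phi$, operators, starting points, inputs and perturbations satisfying \eqref{eq:quadratic}, (i), (ii) and $e_0\le E_0$. The first quantity is the best accuracy with which $s^*$ can be computed. The second is the best accuracy with which the state can be steered to $s^*$.

\section{Optimal Convergence via Error Feedback}
We now determine $\Rp_N$ exactly and $\Rs_N$ within an absolute factor. Both are governed by the function
\[
\rho(k)=\sin^2\bigl(\arcsin\sqrt\gamma+\arcsin\sqrt k\bigr)
=\Bigl(\sqrt{\gamma(1-k)}+\sqrt{k(1-\gamma)}\Bigr)^2,
\]
which increases from $\gamma$ to $1$ on $[0,1-\gamma]$, and by the recursion
\begin{equation}
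k_t=\min\Bigl\{\kb+\frac{\db}{E_t},\ 1-\gamma\Bigr\},\qquad E_{t+1}=\rho(k_t)\,E_t .
\label{eq:recursion}
\end{equation}
The sequence $E_t$ is positive and nonincreasing, so $k_t$ is nondecreasing.

\subsection{Error-Feedback Update Scheme}
Call gains $p_1,p_2,\ldots\ge0$ \emph{admissible} if $p_t\ge\kb\,p_{t+1}$. Given such gains, set $m_1=\T(s_0,y_0)$ and, for $t\ge1$,
\begin{equation}
m_{t+1}=(1-\alpha_t)\bigl(m_t-p_t(s_t-m_t)\bigr)+\alpha_t\T(s_t,y_t),
\qquad \alpha_t=\frac{p_t-\kb\,p_{t+1}}{\gamma+p_t}.
\label{eq:scheme}
\end{equation}
Admissibility gives $\alpha_t\in[0,1)$. Since $s_t-m_t=\eta_{t-1}$, the states follow
\[
s_{t+1}=(1-\alpha_t)s_t+\alpha_t\T(s_t,y_t)-\beta_t\eta_{t-1}+\eta_t,
\qquad \beta_t=(1-\alpha_t)(1+p_t).
\]
This is \eqref{eq:averaged} with one more term, at the cost of storing one vector. We will choose the gains by means of
\[
p_\star(k)=\sqrt{\frac{\gamma(1-\gamma)(1-k)}{k}}-\gamma,\qquad 0<k\le1-\gamma,
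\]
which is decreasing and vanishes at $k=1-\gamma$.

\subsection{Main Theorem: Exact Minimax Error and Geometric Convergence}

\begin{theorem}[Optimal Convergence of Perturbed Bregman Contractions]
\label{thm:main}
Assume \eqref{eq:quadratic}, \textup{(i)} and \textup{(ii)}, and define $E_t$ by \eqref{eq:recursion}.
\begin{enumerate}[leftmargin=2em,label=\textup{(\alph*)}]
\item \textbf{(Exact Minimax Error)} For every $N\ge1$,
\[
\Rp_N=\gamma E_{N-1}.
\]
\item \textbf{(Error of the State)} For every $N\ge1$ we have $\Rs_N\ge E_N$. If $(1-\gamma-\kb)E_0>\db$, then also $\Rs_N\le4E_N$.
\item \textbf{(Constant Coefficients)} Let $\kb<k<1-\gamma$. With $p_t\equiv p_\star(k)$, the scheme \eqref{eq:scheme} satisfies, for all $t\ge0$,
\[
\D(s_t,s^*)\le\frac{8}{1-k}\,\max\Bigl\{\rho(k)^t\,\D(s_0,s^*),\ \frac{\db}{k-\kb}\Bigr\}.
\]
If $\delta_0=0$ and $0<\kb<1-\gamma$, this also holds for $k=\kb$, with the last quotient read as $0$.
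\end{enumerate}
The upper bounds in \textup{(a)} and \textup{(b)} are attained by \eqref{eq:scheme} with explicit gains, or by plain iteration if $\kappa=\delta_0=0$. All upper bounds use \textup{(i)} only for $s'=s^*$. The lower bounds hold already for $\mathcal S=\R^{2N+2}$ and operators that do not depend on $y$.
\end{theorem}

\subsection{Full Proof of Theorem~\ref{thm:main}}
Steps 1--4 prove the upper bounds and Steps 5--7 the lower bounds. We use two classical results. By the theorem of \citet{kirszbraun1934}, a Lipschitz map from a subset of Euclidean $\R^d$ to $\R^d$ extends to all of $\R^d$ with the same constant. By the minimax theorem \citep{sion1958}, the minimum and the maximum may be exchanged for a continuous convex--concave function on a product of compact convex sets.

\begin{proof}
Define
\[
V_t=\D(m_t,s^*),\qquad n_t=\frac L2\|s_t-m_t\|^2 .
\]
By \eqref{eq:quadratic} and (ii),
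\begin{equation}
n_{t+1}\le\chi\,\D(\eta_t,0)\le\db+\kb\,e_t .
\label{eq:noise}
\end{equation}

\paragraph{Step 1: A One-Step Inequality.}
For $p\ge0$ let $x=m_t-p(s_t-m_t)$. Apply \eqref{eq:three} with $m=m_t$ and $z=s^*$ to the points $x$ and $s_t$, and add the two identities with weights $1$ and $p$. The inner products cancel. Since $\D(x,m_t)\le p^2n_t$ and $\D(s_t,m_t)\le n_t$, we obtain
\begin{equation}
\D(x,s^*)+p\,e_t=(1+p)V_t+\D(x,m_t)+p\,\D(s_t,m_t)\le(1+p)(V_t+p\,n_t).
\label{eq:reflect}
\end{equation}
Dropping $\D(x,s^*)$, dividing by $p$ and taking the infimum over $p>0$ gives
\begin{equation}
\sqrt{e_t}\le\sqrt{V_t}+\sqrt{n_t}.
\label{eq:triangle}
\end{equation}
Now run \eqref{eq:scheme} with admissible gains, and define the potential
\[
U_0=e_0,\qquad U_t=\frac{1+p_t}{\gamma+p_t}\,(V_t+p_tn_t)\quad(t\ge1).
\]
For $t\ge1$, convexity of $\D(\cdot,s^*)$, hypothesis (i) and \eqref{eq:reflect} with $p=p_t$ give
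\[
V_{t+1}\le(1-\alpha_t)\bigl[(\gamma+p_t)U_t-p_te_t\bigr]+\alpha_t\gamma e_t .
\]
The choice of $\alpha_t$ means that
\[
(1-\alpha_t)(\gamma+p_t)=\gamma+\kb p_{t+1},\qquad (1-\alpha_t)p_t-\alpha_t\gamma=\kb p_{t+1}.
\]
Hence $V_{t+1}+\kb p_{t+1}e_t\le(\gamma+\kb p_{t+1})U_t$. This also holds for $t=0$, because $V_1\le\gamma e_0$. Combining it with \eqref{eq:noise} yields
\begin{equation}
V_{t+1}+p_{t+1}n_{t+1}\le\gamma U_t+p_{t+1}(\db+\kb U_t)\qquad(t\ge0).
\label{eq:onestep}
\end{equation}
Equivalently,
\begin{equation}
U_{t+1}\le F_{p_{t+1}}(U_t),\qquad
F_p(E):=\frac{1+p}{\gamma+p}\bigl(\gamma E+p(\db+\kb E)\bigr).
\label{eq:F}
\end{equation}
Each $F_p$ is increasing, and $F_p(cE)\le cF_p(E)$ for $c\ge1$. Finally, \eqref{eq:reflect} shows that
\begin{equation}
e_t\le(1+\gamma/p_t)\,U_t\qquad\text{if }t\ge1\text{ and }p_t>0.
\label{eq:state}
\end{equation}

\paragraph{Step 2: Optimizing the Gain.}
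Let $0<k\le1-\gamma$ and $\xi=\gamma+p$. Expanding and completing the square,
\begin{align}
\frac{(1+p)(\gamma+pk)}{\gamma+p}
&=\gamma(1-k)+k(1-\gamma)+k\xi+\frac{\gamma(1-\gamma)(1-k)}{\xi}\nonumber\\
&=\rho(k)+\frac{k\,(p-p_\star(k))^2}{\gamma+p}.
\label{eq:square}
\end{align}
Write $A=\arcsin\sqrt\gamma$ and $B=\arcsin\sqrt k$. Then $A+B\le\pi/2$, so $k\le\rho(k)$. The addition formulas give $p_\star(k)=\sin A\cos(A+B)/\sin B$ and
\begin{align}
\cos A\,\sin(A+B)&=\sin B+\sin A\,\cos(A+B),\label{eq:trig1}\\
\gamma+k\,p_\star(k)&=\sin A\,\cos B\,\sin(A+B).\label{eq:trig2}
\end{align}
Identity \eqref{eq:trig1} is also valid for $k=0$. It implies $(1-\gamma)\rho(k)>k$ whenever $k<1-\gamma$. Thus, if $k_t<1-\gamma$, then
\[
(1-\gamma)E_{t+1}>k_tE_t=\db+\kb E_t\ge\db+\kb E_{t+1},
\]
and so $k_{t+1}<1-\gamma$. There are therefore two regimes. If $(1-\gamma-\kb)E_0>\db$, then $k_t=\kb+\db/E_t<1-\gamma$ for all $t$. Otherwise $k_t=1-\gamma$ and $E_t=E_0$ for all $t$.

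\paragraph{Step 3: The Upper Bounds in (a) and (b).}
In the second regime take $p_t\equiv0$. Then $m_N=m_1$ and $V_N\le\gamma E_0$, as required. If $\kappa=\delta_0=0$, then $\eta_t=0$ and $E_t=\gamma^tE_0$, so the plain iteration $m_{t+1}=\T(s_t,y_t)$ gives both bounds. We may now assume that $0<k_t=\kb+\db/E_t<1-\gamma$ for all $t$.

For (a), take $p_t=p_\star(k_{t-1})$ for $1\le t<N$, and $p_N=0$. These gains are nonincreasing and $\kb<1$, so they are admissible. By \eqref{eq:square}, $F_{p_t}(E_{t-1})=E_t$ for $1\le t<N$. Induction with \eqref{eq:F} gives $U_{N-1}\le E_{N-1}$, and \eqref{eq:onestep} gives $V_N\le\gamma E_{N-1}$.

For (b), we raise the last gains so that \eqref{eq:state} loses only a constant. For $1\le t\le N$ put
\[
q_t=\gamma\,\kb^{\,N-t},\qquad p_t=\max\{p_\star(k_{t-1}),\,q_t\},
\]
with $0^0=1$. The maximum of two admissible sequences is admissible. Since $q_t\le\gamma$,
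\[
\frac{(p_t-p_\star(k_{t-1}))^2}{\gamma+p_t}\le\frac{q_t^2}{\gamma+q_t}\le\frac{q_t}2 .
\]
Together with \eqref{eq:square} and $k\le\rho(k)$, this gives $F_{p_t}(E_{t-1})\le(1+q_t/2)E_t$. By induction,
\[
U_N\le E_N\prod_{t=1}^N\Bigl(1+\frac{q_t}2\Bigr)\le E_N\exp\Bigl(\frac{\gamma}{2(1-\kb)}\Bigr)\le 2E_N .
\]
As $p_N\ge\gamma$, inequality \eqref{eq:state} yields $e_N\le4E_N$.

\paragraph{Step 4: The Bound in (c).}
Write $p=p_\star(k)>0$ and $\rho=\rho(k)$, and let $M_t$ denote the maximum in (c). Then $M_{t+1}\ge\rho M_t$, and $\db+\kb E\le kE$ for all $E\ge M_t$. By \eqref{eq:square}, $F_p(M_t)\le\rho M_t$. Hence $U_t\le M_t$ for all $t$. Let $A,B$ be as in Step~2.

Suppose first that $\sin A\le\frac12\cos B$. Then $\cos A\ge\sqrt3/2$, so $\cos(A+B)\ge(\sqrt3-1)\sin A$ and
\[
\frac\gamma p=\frac{\sin A\sin B}{\cos(A+B)}<2 .
\]
By \eqref{eq:state}, $e_t\le3M_t$, which suffices.

Suppose next that $\sin A>\frac12\cos B$. Then $C:=8/(1-k)\ge4/(\sin A\cos B)$. Concavity of the cosine on $[0,\pi/2]$ gives $\cos(B+A/2)\ge\frac12\cos B$, and therefore
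\[
\sin(A+B)-\sin B=2\sin\frac A2\,\cos\Bigl(B+\frac A2\Bigr)\ge\frac{\sin A\cos B}{2}\ge\sqrt{\frac{\sin A\cos B}{C}} .
\]
We prove $e_t\le CM_t$ by induction, the case $t=0$ being clear. By \eqref{eq:onestep} and \eqref{eq:trig2}, $V_{t+1}\le(\gamma+pk)M_t\le M_t\sin A\cos B$. By \eqref{eq:noise} and the induction hypothesis, $n_{t+1}\le CM_t\sin^2B$. Now \eqref{eq:triangle} gives
\[
\sqrt{e_{t+1}}\le\sqrt{CM_t}\,\Bigl(\sqrt{\frac{\sin A\cos B}{C}}+\sin B\Bigr)\le\sqrt{C\rho M_t}\le\sqrt{CM_{t+1}} .
\]

\paragraph{Step 5: A Euclidean Adversary.}
Let $|\cdot|$ be the Euclidean norm on $\R^d$, where $d=2N+2$. In this step and the next we prove the following claim.

\medskip
\noindent\emph{Claim. For every method started at $s_0=0$, there are a $\sqrt\gamma$-Lipschitz map $H:\R^d\to\R^d$, a fixed point $s^*$ of $H$, and perturbations, such that $\sup|H|\le|s^*|=\sqrt{E_0}$ and the run of the method on $H$ satisfies}
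\[
|\eta_t|^2=k_tE_t\ \ (t<N),\qquad |s_t-s^*|^2\ge E_t\ \ (t\le N),\qquad |m_N-s^*|^2\ge\gamma E_{N-1}.
\]

Put $h_0=0$ and $c_0=\sqrt{(1-\gamma)E_0}$. For $t\ge1$, with $B=\arcsin\sqrt{k_{t-1}}$, put
\[
h_t=\sqrt{E_{t-1}}\,\sin B,\qquad c_t=\sqrt{E_{t-1}}\,\sin A\cos(A+B).
\]
These numbers are nonnegative. By \eqref{eq:trig1} and \eqref{eq:recursion},
\begin{equation}
(c_t+h_t)^2=(1-\gamma)E_t\quad(t\ge0),\qquad c_t^2=\gamma(E_{t-1}-E_t)\quad(t\ge1).
\label{eq:ch}
\end{equation}
At time $t=0,\dots,N$, the method has produced $m_t$. The adversary picks a unit vector $u_t$ orthogonal to $u_0,\dots,u_{t-1}$ and to $m_1,\dots,m_t$, and sets
\[
s_t=m_t-h_tu_t,\qquad z_t=\sum_{j\le t}c_ju_j,\qquad \Delta_t=\gamma(1-\gamma)E_t .
\]
The point $z_t$ will be the part of $s^*$ revealed so far, and the perturbation pushes the state away from its newest component. As the value of the operator at $s_t$, the adversary returns a point $w_t$ in the convex hull $K_t$ of $z_0,\dots,z_t$ such that
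\begin{equation}
|w_t-w_i|^2\le\gamma|s_t-s_i|^2\quad(i<t),\qquad
|w_t-z_t|^2\le\gamma|s_t-z_t|^2-\Delta_t .
\label{eq:reply}
\end{equation}
Step~6 shows that such a point exists.

At the end, pick a unit vector $u_{N+1}$ orthogonal to $u_0,\dots,u_N$ and $m_1,\dots,m_N$, and set $s^*=z_N+\sqrt{\gamma E_N}\,u_{N+1}$. The vector $s^*-z_t$ is orthogonal to $s_t$, $w_t$ and $z_t$. By \eqref{eq:ch}, its squared norm is $\gamma E_t$. In particular $|s^*|^2=c_0^2+\gamma E_0=E_0$, and $|z_t|\le|s^*|$ for all $t$, so $|w_t|\le|s^*|$. By \eqref{eq:reply},
\[
|w_t-s^*|^2=|w_t-z_t|^2+\gamma E_t\le\gamma\bigl(|s_t-z_t|^2+\gamma E_t\bigr)=\gamma|s_t-s^*|^2 .
\]
The assignment $s_t\mapsto w_t$, $s^*\mapsto s^*$ is thus well defined and $\sqrt\gamma$-Lipschitz. Extend it by Kirszbraun's theorem, and compose the extension with the projection onto the ball of radius $\sqrt{E_0}$ about $0$. The resulting map $H$ agrees with all the replies.

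Finally, $|\eta_t|^2=h_{t+1}^2=k_tE_t$. The component of $s_t-z_t$ along $u_t$ is $-(c_t+h_t)$, so $|s_t-s^*|^2\ge(c_t+h_t)^2+\gamma E_t=E_t$. Since $m_N$ is orthogonal to $u_N$ and $u_{N+1}$, we have $|m_N-s^*|^2\ge c_N^2+\gamma E_N=\gamma E_{N-1}$.

\paragraph{Step 6: Existence of a Consistent Reply.}
Assume \eqref{eq:reply} at all times $i<t$. The vector $z_t-z_i$ is orthogonal to $s_i,w_i,z_i$ and has squared norm $\gamma(E_i-E_t)$. Hence
\begin{equation}
|w_i-z_t|^2-\gamma|s_i-z_t|^2\le-\Delta_i+(1-\gamma)\gamma(E_i-E_t)=-\Delta_t\qquad(i<t).
\label{eq:old}
\end{equation}
Set $(a_i,b_i)=(s_i,w_i)$ for $i<t$, and $(a_t,b_t)=(z_t,z_t)$. Condition \eqref{eq:reply} says that $G_i(w_t)\le0$ for $0\le i\le t$, where
\[
G_i(w)=|w-b_i|^2-\gamma|s_t-a_i|^2+\Delta_t\mathbf 1_{\{i=t\}} .
\]
By the minimax theorem, it is enough to find, for each probability vector $(\theta_0,\dots,\theta_t)$, a point $w\in K_t$ with $\sum_i\theta_iG_i(w)\le0$. Take $w=\sum_i\theta_ib_i$, and let $\bar a=\sum_i\theta_ia_i$. We use the identity
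\[
\sum_i\theta_i|x-a_i|^2=|x-\bar a|^2+\sum_{i<j}\theta_i\theta_j|a_i-a_j|^2
\]
and its analogue for the $b_i$. With the induction hypothesis and \eqref{eq:old}, they give
\begin{align*}
\sum_i\theta_iG_i(w)
&=\sum_{i<j}\theta_i\theta_j\bigl(|b_i-b_j|^2-\gamma|a_i-a_j|^2\bigr)-\gamma|s_t-\bar a|^2+\theta_t\Delta_t\\
&\le-\theta_t(1-\theta_t)\Delta_t-\gamma|s_t-\bar a|^2+\theta_t\Delta_t\\
&=\theta_t^2\Delta_t-\gamma|s_t-\bar a|^2 .
\end{align*}
The component of $s_t-\bar a$ along $u_t$ is $-(h_t+\theta_tc_t)$. By \eqref{eq:ch},
\[
\gamma|s_t-\bar a|^2\ge\gamma\theta_t^2(h_t+c_t)^2=\theta_t^2\Delta_t .
\]
The sum is therefore nonpositive, and the claim is proved.

\paragraph{Step 7: Transfer to Condition Number $\chi$.}
We build a geometry that has the least curvature near the origin, where perturbations are measured, and the greatest curvature near the fixed point. Give $\R^d$ the norm $\|x\|=\sqrt{2/L}\,|x|$. Put $r=\sqrt{E_0}$ and
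\[
\phi(x)=\sum_{j=1}^d\psi(x_j),\qquad
\psi(\tau)=\frac{\tau^2}{\chi}+\Bigl(1-\frac1\chi\Bigr)(\tau-r)_+^2 .
\]
Then $|x-x'|^2/\chi\le\D(x,x')\le|x-x'|^2$, which is \eqref{eq:quadratic}. Moreover $\D(\eta,0)=|\eta|^2/\chi$ when $|\eta|\le r$. Let $\Pi$ be the coordinatewise projection onto $Q=[r,\infty)^d$. We have
\begin{equation}
\D(x,x')\ge|\Pi x-\Pi x'|^2,\qquad\text{with equality for }x,x'\in Q.
\label{eq:clip}
\end{equation}
Indeed, the $j$th summand of $\D(x,x')$ is the integral of $|x_j-\tau|\,\psi''(\tau)$ over the interval between $x_j$ and $x_j'$. On the part of that interval above $r$, we have $\psi''=2$ and $|x_j-\tau|\ge|(\Pi x)_j-\tau|$.

Fix $\gamma'\in(0,\gamma)$, and let $k'_t,E'_t$ be given by \eqref{eq:recursion} with $\gamma'$ in place of $\gamma$ throughout and $E_0'=E_0$. Choose $R\ge r$ with $\sqrt{\gamma'}+r/R\le\sqrt\gamma$. Set
\[
s_0=(r+2R,\dots,r+2R),\qquad
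\omega(x)=\min\bigl\{1,\,(2-|x-s_0|/R)_+\bigr\}.
\]
To any $\sqrt{\gamma'}$-Lipschitz map $H$ with $|H|\le r$ we associate the operator
\[
\T(x)=s_0+\omega(x)\,H(x-s_0).
\]
It is $\sqrt\gamma$-Lipschitz for $|\cdot|$ and takes values in $Q$. If $x\notin Q$, then $\omega(x)=\omega(\Pi x)=0$, so $\T=\T\circ\Pi$. By \eqref{eq:clip},
\[
\D(\T x,\T x')=|\T\Pi x-\T\Pi x'|^2\le\gamma|\Pi x-\Pi x'|^2\le\gamma\,\D(x,x'),
\]
which is (i).

Since $\phi$, $s_0$ and $\omega$ do not depend on $H$, a method run on $\T$ becomes, after translation by $-s_0$, a method run on $H$. Apply the claim to this method with $\gamma'$, and translate back. We obtain a point $s^*$ with $|s^*-s_0|=r$. Thus $\omega(s^*)=1$, $\T s^*=s^*$ and $\D(s_0,s^*)=E_0$. For $x\notin Q$ we have $|\Pi x-s^*|\ge2R-r\ge r$, so \eqref{eq:clip} gives
\[
\D(x,s^*)\ge\min\{|x-s^*|^2,\,E_0\}\qquad\text{for all }x .
\]
It follows that $\D(s_t,s^*)\ge E'_t$ for $t\le N$ and $\D(m_N,s^*)\ge\gamma'E'_{N-1}$. The perturbations satisfy (ii), because $|\eta_t|^2=k'_tE'_t\le r^2$ and hence
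\[
\D(\eta_t,0)=k_t'E_t'/\chi\le\delta_0+\kappa E_t'\le\delta_0+\kappa\,\D(s_t,s^*).
\]
Therefore $\Rp_N\ge\gamma'E'_{N-1}$ and $\Rs_N\ge E'_N$. Each $E_t'$ depends continuously on $\gamma'$, so letting $\gamma'\uparrow\gamma$ gives the lower bounds in (a) and (b).
\end{proof}

\subsection{Implications}
Write $g=1-\gamma-\chi\kappa$. Theorem~\ref{thm:main} has the following consequences.
\begin{itemize}[leftmargin=2em]
\item \textbf{Exact Threshold:} If $g\le0$, then $\Rp_N=\gamma E_0$ for all $N$, so no method improves on its first evaluation in the worst case. When $\chi>1$, this can happen even though $\gamma+\kappa<1$.
\item \textbf{Exact Rate:} If $g>0$ and $\delta_0=0$, then $\Rp_N=\gamma\,\rho(\chi\kappa)^{N-1}E_0$. With constant coefficients, the states converge with the same optimal factor $\rho(\chi\kappa)$.
\item \textbf{A Geometric Replacement for \eqref{eq:claimed}:} If $g>0$, take $k=\kb+g/2$ in (c). Since $\cos(A+B)\cos(A-B)=1-\gamma-k$, we have $1-\rho(k)\ge g^2/4$. Also $1-k\ge\gamma$, so
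\[
\D(s_t,s^*)\le\frac8\gamma\,\max\Bigl\{\Bigl(1-\frac{g^2}4\Bigr)^t\D(s_0,s^*),\ \frac{2\chi\delta_0}{1-\gamma-\chi\kappa}\Bigr\}.
\]
This scheme needs no knowledge of $\delta_0$, of the initial error or of the number of steps.
\end{itemize}

\section{Extensions and Further Consequences}
We describe the approach to the error floor, and then consider a second way to measure perturbations.

\subsection{Persistent Perturbations}
\begin{corollary}[Exact Floor]
\label{cor:floor}
Let $g=1-\gamma-\kb>0$, $\delta_0>0$ and $E_0>E_\infty:=\db/g$. Then, as $N\to\infty$,
\[
\Rp_N=\gamma E_\infty\Bigl(1+\frac{4\gamma(1-\gamma)+o(1)}{g^2N}\Bigr).
\]
\end{corollary}

\begin{proof}
By Step~2, $d_t=E_t-E_\infty$ is positive and $1-\gamma-k_t=g\,d_t/E_t$. Let $B_t=\arcsin\sqrt{k_t}$. Then
\[
d_t-d_{t+1}=E_t\cos^2(A+B_t)=\frac{g^2d_t^2}{E_t\cos^2(A-B_t)} .
\]
The right side is at least $g^2d_t^2/E_0$, so $d_t\to0$. Hence $B_t\to\pi/2-A$ and $\cos^2(A-B_t)\to4\gamma(1-\gamma)$. It follows that $d_{t+1}/d_t\to1$ and
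\[
\frac1{d_{t+1}}-\frac1{d_t}\longrightarrow\frac{g^2}{4\gamma(1-\gamma)E_\infty}.
\]
Sum over $t$ and apply Theorem~\ref{thm:main}(a).
\end{proof}

In particular, no method approaches the exact floor at the rate $O(1/N^2)$.

\subsection{Perturbations Measured at the Planned Point}
The factor $\chi$ arises because (ii) measures $\eta_t$ at the origin, whereas the perturbation acts at $m_{t+1}$. A natural alternative is
\begin{equation}
\D(s_{t+1},m_{t+1})\le\delta_0+\kappa\,\D(s_t,s^*).
\label{eq:local}
\end{equation}
Under this hypothesis, the geometry affects neither the threshold nor the optimal floor.

\begin{theorem}[Geometry-Free Threshold]
\label{thm:local}
Assume \eqref{eq:quadratic}, \textup{(i)} and \eqref{eq:local}, with $g_0=1-\gamma-\kappa>0$. For $0<p\le g_0/(2\chi)$, put
\[
q=\frac{p(1+\chi p)}{1+p},\qquad \alpha=\frac{p-\kappa q}{\gamma+p},\qquad
\lambda=1-\frac{p\,(g_0-\kappa\chi p)}{\gamma+p}<1 .
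\]
Run the update for $m_{t+1}$ in \eqref{eq:scheme} with $p_t\equiv p$ and $\alpha_t\equiv\alpha$. Then, for all $t\ge1$,
\[
\max\Bigl\{\D(m_t,s^*),\ \frac{p}{1+p}\D(s_t,s^*)\Bigr\}
\le\lambda^te_0+\frac{(1+\chi p)(\gamma+p)}{(1+p)(g_0-\kappa\chi p)}\,\delta_0 .
\]
The last term tends to $\gamma\delta_0/(1-\gamma-\kappa)$ as $p\to0$.
\end{theorem}

\begin{proof}
We have $\kappa q\le p(\kappa+\chi p)<p$, so $\alpha\in(0,1)$. Let $\nu_t=\D(s_t,m_t)$ and $W_t=V_t+q\nu_t$. For $x=m_t-p(s_t-m_t)$, inequality \eqref{eq:quadratic} gives $\D(x,m_t)\le\chi p^2\nu_t$. The identity in \eqref{eq:reflect} then yields
\[
\D(x,s^*)+p\,e_t\le(1+p)W_t .
\]
In particular, the maximum in the statement is at most $W_t$. Direct calculation gives $(1-\alpha)p-\alpha\gamma=\kappa q$ and $(1-\alpha)(1+p)=\lambda$. As in Step~1, convexity and (i) imply $V_{t+1}+\kappa q\,e_t\le\lambda W_t$. By \eqref{eq:local}, $W_{t+1}\le\lambda W_t+q\delta_0$ for $t\ge1$. Also
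\[
W_1\le(\gamma+\kappa q)e_0+q\delta_0\le\lambda e_0+q\delta_0,
\]
because $\gamma+\kappa q=(1-\alpha)(\gamma+p)$. Hence $W_t\le\lambda^te_0+q\delta_0/(1-\lambda)$, which is the stated bound.
\end{proof}

In Euclidean geometry, \eqref{eq:local} coincides with (ii). Theorem~\ref{thm:main} and Corollary~\ref{cor:floor} with $\chi=1$ therefore show that neither the threshold $\gamma+\kappa<1$ nor the limiting floor for $m_t$ can be improved.

\section{Discussion}
Two features of the proof explain the result:
\begin{itemize}[leftmargin=2em]
\item \textbf{Cancellation:} The classical factor $(\sqrt\gamma+\sqrt\kappa)^2$ contains a cross term, which is attained when the perturbation is aligned with the error. In \eqref{eq:reflect}, an alignment that harms the state helps the reflected point $x$, and the two effects cancel.
\item \textbf{Information:} An aligned perturbation reveals a component of $s^*$. The adversary of Step~5 can keep the error constant while revealing nothing ($c_t=0$) exactly when $k_{t-1}=1-\gamma$.
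\end{itemize}

\subsection{Related Work, Scope, and Open Problems}

\paragraph{Comparison with Prior Results.}
The model and hypotheses (i)--(ii) are those of \citet{feinashley2025}. Without perturbations, the near-optimality of plain iteration in high dimension is classical \citep{nemirovsky1991,sikorski2001}. \citet{jang2026} show that its bound on the distance to $s^*$ is exactly optimal, even for methods that use derivatives. The case $\kappa=\delta_0=0$ of Theorem~\ref{thm:main} is thus known. For the residual, \citet{park2022} give an exactly optimal method in Euclidean space, and \citet{bravo2026} find the optimal Halpern schemes in normed spaces. These works assume exact iterates.

Error bounds for inexact iterations go back at least to \citet{ostrowski1967}; see \citet{bravo2019} and \citet{cortild2025} for averaged and inertial versions. They bound the effect of errors on a given scheme. Zero-mean stochastic noise is treated with Bregman distances by \citet{sababe2025} and from the minimax viewpoint by \citet{shehu2026}. Such noise can be averaged out, whereas ours is adversarial.

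\paragraph{Origins of the Techniques.}
Error feedback is a standard tool for compressed communication \citep{seide2014,stich2018}, and damped versions appear in \citet{wu2018}. \citet{lin2020} use error compensation to attain the optimal factor within a class of quantized gradient methods. \citet{thomsen2025} compute tight rates for two error-feedback methods and find that, with one worker, both are slower than compressed gradient descent. There the error is bounded relative to the transmitted vector. Here it is bounded relative to the distance to $s^*$, and feedback strictly helps.

Our potential combines the constraints on the operator and on the perturbations with multipliers, in the spirit of \citet{lessard2016}. It was also suggested by methods that maintain a ball around the solution \citep{sikorski2001,bubeck2015}. The adversary follows the resisting-oracle approach of \citet{nemirovski1983}, and Step~6 adapts the usual averaging proof of Kirszbraun's theorem.

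\paragraph{Scope of the Assumptions.}
The method must observe its state, store $m_t$ without error, and know $\gamma$ and $\chi\kappa$, or upper bounds on them. Since it extrapolates, the operator must be defined on the whole space. The lower bound concerns deterministic methods in dimension growing with $N$, and it is a worst case over geometries of condition number $\chi$. A particular $\phi$ or a small dimension may allow faster convergence.

\paragraph{Open Problems.}
We have not determined the exact constant in $\Rs_N$, nor the optimal rate under \eqref{eq:local} when $\chi>1$.

\section{Limits of Averaging: The Necessity of Error Feedback}
We finally show that the term $-\beta_t\eta_{t-1}$ cannot be replaced by a better choice of weights. One linear map of the plane suffices, and it also disproves \eqref{eq:claimed}.

\subsection{Separation Theorem}
\begin{theorem}[Limits of Averaged Updates]
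\label{thm:necessity}
Let $\mathcal S=\mathbb C\cong\R^2$, $\phi(s)=|s|^2$, $s_0\ne0$, and
$\T(s)=\bigl(\gamma+\mathrm i\sqrt{\gamma(1-\gamma)}\bigr)s$.
Then $\chi=1$ and \textup{(i)} holds with $s^*=0$. For any real weights $\alpha_t$ in \eqref{eq:averaged}, even if chosen adaptively, there are perturbations satisfying \textup{(ii)} such that:
\begin{enumerate}[leftmargin=2em,label=\textup{(\alph*)}]
\item $e_t\ge(\sqrt\gamma+\sqrt\kappa)^{2t}e_0$ for all $t$, and $\liminf_t e_t\ge\delta_0/(1-\sqrt\gamma)^2$.
\item If $\alpha_t=2/(t+2)$ and $\delta_0=0$, then $e_t$ grows exponentially when $\kappa>0$, and $e_t=\Theta(t^{-4(1-\gamma)})$ when $\kappa=0$.
\end{enumerate}
\end{theorem}

\subsection{Full Proof of Theorem~\ref{thm:necessity}}
\begin{proof}
The multiplier of $\T$ has squared modulus $\gamma$, which gives (i). For real $\alpha$,
\[
|(1-\alpha)s+\alpha\T(s)|^2=\bigl(\gamma+(1-\gamma)(1-\alpha)^2\bigr)|s|^2 .
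\]
Choose $\eta_t$ of length $\sqrt{\delta_0+\kappa e_t}$ in the direction of $(1-\alpha_t)s_t+\alpha_t\T(s_t)$. Then
\begin{equation}
\sqrt{e_{t+1}}=\sqrt{\bigl(\gamma+(1-\gamma)(1-\alpha_t)^2\bigr)e_t}+\sqrt{\delta_0+\kappa e_t}.
\label{eq:plane}
\end{equation}

\paragraph{Part 1: Arbitrary Weights.}
The right side of \eqref{eq:plane} is at least $(\sqrt\gamma+\sqrt\kappa)\sqrt{e_t}$, and also at least $\sqrt{\gamma e_t}+\sqrt{\delta_0}$. Iterating these two bounds gives (a).

\paragraph{Part 2: The Weights $2/(t+2)$.}
Let $\delta_0=0$. By \eqref{eq:plane}, $e_{t+1}/e_t\to(1+\sqrt\kappa)^2$, which exceeds $1$ if $\kappa>0$. If $\kappa=0$, the ratio is positive and equals $1-4(1-\gamma)/(t+2)+O(t^{-2})$. Taking the product over $t$ gives (b).
\end{proof}

\subsection{Discussion}
Part (b) contradicts \eqref{eq:claimed} for every $\kappa\in(0,1-\gamma)$, and without any perturbation for $\gamma>1/2$. The theorem of \citet{feinashley2025} has a further, informal smoothness hypothesis, but here $\phi$ is quadratic and $\T$ is linear. Its proof fails in Step~6, where a coefficient with limit at least $3/2$ is replaced by one smaller than $1$.

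Part (a) measures the gain from feedback. For $\gamma=\kappa=0.3$ and $\delta_0=0$, the error of every averaged update can grow like $1.2^t$. Our scheme with $p=p_\star(0.3)=0.4$ reads
\[
s_{t+1}=0.6\,s_t+0.4\,\T(s_t,y_t)-0.84\,\eta_{t-1}+\eta_t ,
\]
and its error is $O(0.84^t)$. For $\kappa=0$ and $\gamma$ near $1$, feedback lowers the floor from order $\delta_0/(1-\gamma)^2$ to the optimal order $\delta_0/(1-\gamma)$.

\section{Conclusion}
For Bregman contractions with state-dependent adversarial perturbations, the minimax error after $N$ evaluations is exactly $\gamma E_{N-1}$, with $E_t$ given by \eqref{eq:recursion}. This formula determines the convergence threshold, the optimal geometric rate and the error floor. An averaged update with one error-feedback term attains it, and averaging alone does not. A natural next step is to obtain similar guarantees when the parameters are unknown or the state is only partly observed.

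\end{document}
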